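# Sharing the Sequence Model Across All Shortest Paths: a Sharp Dimension Threshold for Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

SP4LP represents a link by applying a sequence model to the GNN embeddings along the shortest paths between its endpoints. Its GNN runs once for the whole graph, whereas its sequence model runs again for every link and every path. We ask whether the sequence model can be shared too, by storing one vector per pair of nodes and reusing it wherever that pair occurs along a shortest path. On $n$-node graphs, we show that vectors of dimension $\lceil\log_2 n\rceil+1$ recover the full expressive power of SP4LP with all shortest paths and arbitrary sequence models. Every multilinear encoder needs dimension $\log_2 n-\log_2\log_2 n-O(1)$. If the shortest paths of a link use at most $w$ nodes at each step, the threshold is $(1+o(1))\log_\gamma w$, where $\gamma$ is the golden ratio, however long the paths are. Both thresholds come from an exact theorem on tensors. As a consequence, all links can be classified up to SP4LP-equivalence in randomized time $\tilde O(n^\omega)$, with $O(\log n)$ rounds of matrix products.

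## 1 Introduction

A Graph Neural Network (GNN) gives equal embeddings to automorphic nodes, so the embeddings of two endpoints do not determine the role of the link between them. SP4LP, introduced by Ferrini et al. [1], adds the missing context by reading the embeddings along shortest paths with a sequence model.

Its general formulation aggregates all shortest paths, of which there can be exponentially many. For efficiency, its implementation keeps only the first path found by breadth-first search (BFS). Even then, each link is encoded from scratch, although different links have long segments in common.

This suggests a question: *can the sequence model, like the GNN, be evaluated once and shared by all links without losing expressiveness, and what dimension does this take?*

There are two obstacles. All parallel routes between two nodes must be summed into one vector before that vector is used. Moreover, the same segment occurs at different offsets in different links, so its vector cannot depend on its position. With weights shared in this way, the differences between two links may cancel for every choice of parameters. We determine when this can happen, using an instance of SP4LP that we call Dyadic SP4LP.

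The model is **maximally expressive** within its class. In dimension $\lceil\log_2 n\rceil+1$, almost every choice of its parameters separates all links that any instance of SP4LP separates (Theorem 4.2).

Its dimension is **optimal** among multilinear encoders, including the leading constant. This holds both in terms of $n$ and in terms of the width of the links, where the base of the logarithm is the golden ratio (Theorem 5.1).

It is also **fast and parallel**. It processes all shortest paths of all links with polylogarithmically many matrix products (Theorem 5.2). The corresponding task for the first BFS path is at least as hard as the minimum witness product, for which no such algorithm is known (Proposition 5.3).

## 2 Preliminaries

Throughout, $G$ is a simple, undirected, connected graph with $n\ge2$ nodes and node features. We write $\delta(u,v)$ for distance. A *link* is any ordered pair of distinct nodes. The Fibonacci numbers are $F_1=F_2=1$, $F_3=2,\dots$, and $\gamma=(1+\sqrt5)/2$.

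**Definition 2.1** (*node colors*). The **color** $c(u)\in\Sigma$ of a node is its stable Weisfeiler–Leman color, starting from the node features.

GNN embeddings are functions of the color. Conversely, on a given graph, a GNN followed by an MLP can realize any function of the color [2, 3]. We therefore write embeddings as $h_u=e(c(u))$ and treat $e$ as a parameter.

**Definition 2.2** (*SP4LP* [1]). An instance of **SP4LP** represents $(u,v)$ by
$$\rho\big(h_u,\ h_v,\ \mathrm{AGG}\{\!\{\phi(h_{u_0},\dots,h_{u_k})\}\!\}\big),$$
where $(u_0,\dots,u_k)$ ranges over the shortest paths from $u$ to $v$ and from $v$ to $u$. The instance is **multilinear of dimension $d$** if the embeddings lie in $\mathbb R^d$, AGG is the sum, and $\phi$ is multilinear on sequences of each length.

Multilinearity is the property that allows parallel routes to be added before they are processed further.

**Definition 2.3** (*equivalent links*). Regard the colors as basis vectors, and let
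$$T(u,v)=\sum c(u_0)\otimes\cdots\otimes c(u_k),\qquad T\{u,v\}=T(u,v)+T(v,u),$$
where the sum runs over the shortest paths from $u$ to $v$. Links $(u,v)$ and $(u',v')$ are **equivalent** if $c(u)=c(u')$, $c(v)=c(v')$ and $T\{u,v\}=T\{u',v'\}$.

Every instance of SP4LP gives equivalent links the same representation. A model that separates all inequivalent links is therefore as expressive as the entire class.

**Definition 2.4** (*width of a link*). Layer $t$ of $(u,v)$ consists of the nodes $x$ with $\delta(u,x)=t$ and $\delta(x,v)=\delta(u,v)-t$. The **width** of the link is the size of its largest layer.

**Definition 2.5** (*size and width of a tensor*). Let $0\ne T\in U^{\otimes k}$, with $U$ finite-dimensional and $k\ge1$. Let $r_t(T)$ be the rank of $T$ as a matrix whose rows are indexed by the first $t$ factors, so $r_0=r_k=1$. The **size** of $T$ is $\sum_{t=0}^k r_t(T)$, and its **width** is $\max_t r_t(T)$.

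These are the size and width of the smallest noncommutative branching program for $T$ [4]. The width is also known as the tensor-train rank.

## 3 Related Work

**Paths in Graph Learning.** GDGNN [5] pools embeddings along a geodesic, and PathNN [6] runs a recurrent model on enumerated paths. NBFNet [7] avoids enumeration by dynamic programming, with a separate propagation for each source. Here the intermediate vectors are shared across sources.

**Shortest Paths by Matrix Multiplication.** Seidel [8] computes all distances in a connected, unweighted, undirected graph with $O(\log n)$ integer matrix products. Chan, Vassilevska Williams and Xu [9, Theorem C.3] extend this to counting shortest paths modulo an integer. Theirs is the closest algorithmic result, and we follow its pattern of squaring and separating distances by residues. Counts, however, do not record the order of the nodes on a path.

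**Encoding Sums of Words.** The standard position-free encoding multiplies one matrix per letter. For words of length $k$, dimension $\lfloor k/2\rfloor+1$ suffices [10], as does a dimension logarithmic in the number of words [11]. Both can be linear in $n$ for shortest paths. Recent explicit constructions use matrices of polynomial dimension [12]. Trees of bilinear maps appear in recursive networks [13] and tensor sketches [14]. The guarantees of [14] use independent maps at different tree nodes, which makes a segment's encoding depend on its position.

**Lower Bounds for Determinants.** Nisan [4] showed that the $\ell\times\ell$ determinant has size $2^\ell$ in the sense of Definition 2.5. Andrews and Forbes [15] showed that every nonzero polynomial in a determinantal ideal can be used to approximate a smaller determinant. Theorem 4.4 is an exact statement of this kind for ordered multilinear forms. Its proof uses a lemma of Flanders [16].

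## 4 Dyadic SP4LP: An Expressive Model with Shared Path Segments

**Definition 4.1** (*dyadic encoder*). Fix a field $K$ and a dimension $d\ge1$, and let $J=\lfloor\log_2 n\rfloor$. The parameters are:

- an embedding $e:\Sigma\to K^d$;
- linear forms $a,b_0,\dots,b_J$ on $K^d$;
- bilinear maps $B_0,\dots,B_J:K^d\times K^d\to K^d$.

Blocks whose length is a power of two are encoded by
$$\tau_0(h)=h,\qquad \tau_{j+1}(H,H')=B_j\big(\tau_j(H),\tau_j(H')\big),$$
where $H$ and $H'$ have length $2^j$. Write $k=2^{j_1}+\dots+2^{j_q}$ with $j_1>\dots>j_q$, and cut $(h_1,\dots,h_k)$ into consecutive blocks $H_1,\dots,H_q$ of these lengths. The **dyadic encoder** is
$$\phi(h_0,\dots,h_k)=a(h_0)\prod_{i=1}^q b_{j_i}\big(\tau_{j_i}(H_i)\big).\tag{1}$$

**Dyadic SP4LP** represents $(u,v)$ by $(h_u,h_v,S(u,v))$, where $S(u,v)$ sums (1) over all shortest paths in both directions.

Over $\mathbb R$, this is a multilinear instance of dimension $d$. The vector of a block does not depend on where the block occurs. Hence all shortest paths between two nodes at distance $2^j$ can be stored as one vector and reused by every link.

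**Theorem 4.2.** *For almost every choice of real parameters, Dyadic SP4LP of dimension $d$ has the following properties.*

1. *If $d\ge\log_2 n+1$, it separates all inequivalent links of $G$.*
2. *If $F_{d+2}>4w$, it separates all inequivalent links of width at most $w$, whatever the value of $n$.*

The proof follows the difference of two path tensors through the encoder. Each level applies the *same* linear map to every factor, so we need to know which tensors all such maps annihilate.

**Definition 4.3** (*null tensor*). A tensor $T\in U^{\otimes k}$ is **$d$-null** if $E^{\otimes k}T=0$ for every linear map $E:U\to K^d$.

The determinant of order $d+1$ is the basic example. In characteristic zero, the $d$-null tensors are those whose Schur–Weyl components all have more than $d$ rows.

**Theorem 4.4.** *Over any infinite field, every nonzero $d$-null tensor, of any order $k\ge1$, has size at least $2^{d+1}$ and width at least $F_{d+2}$. Each bound is attained for every $d\ge0$.*

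The determinant thus minimizes size. For $d\ge3$ it does not minimize width: its width is $\binom{d+1}{\lfloor (d+1)/2\rfloor}$, and a tensor of order $2^d$ does better.

To prove the lower bounds, we view the tensor as a multilinear form and substitute one generic vector into its arguments, greedily from left to right. What remains is $(d-1)$-null. At each argument that could not be filled, two consecutive ranks of the remaining form add up to at most one rank of the original. This doubles the size, and alternating the direction of the sweep gives the Fibonacci recurrence. Appendix A contains all proofs.

### 4.1 Further comparison with path counting

In dimension one, the dyadic encoder only counts shortest paths with node weights. The first graph in Theorem 5.1 shows what this misses. Its two links have automorphic endpoints, the same distance and the same number of shortest paths, and all these paths carry the same multiset of colors. The links differ in the order of the colors alone, and multilinear encoders need logarithmic dimension to see it.

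## 5 Analysis

### 5.1 Ablation of the Dimension

We first show that the dimension cannot be substantially reduced, even if $\phi$ has separate weights for every position.

**Theorem 5.1.**

1. *For every positive multiple $\ell$ of $4$, some graph with $(\ell+2)2^\ell$ nodes has two inequivalent links, with automorphic endpoints, that no multilinear instance of dimension less than $\ell$ separates.*
2. *For every $d\ge1$, some graph has two inequivalent links of width at most $2(d+1)F_{d+2}$ that no multilinear instance of dimension $d$ separates.*

Together with Theorem 4.2, this locates the least dimension at which multilinear instances are fully expressive.

| Links to be separated | Necessary dimension | Sufficient dimension |
|---|---|---|
| In graphs with at most $n$ nodes | $\log_2 n-\log_2\log_2 n-O(1)$ | $\lceil\log_2 n\rceil+1$ |
| Of width at most $w$, in any graph | $\log_\gamma w-O(\log\log w)$ | $\log_\gamma w+O(1)$ |

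### 5.2 Scalability Analysis

Let $\omega$ be any exponent for which $n\times n$ matrices of $O(\log n)$-bit integers can be multiplied in time $\tilde O(n^\omega)$. One can take $\omega=2.372$ [17], and a recent preprint allows any value above $9/4$ [18]. For comparison, BFS from every source takes cubic time on dense graphs.

**Theorem 5.2.** *Suppose that the node colors are given.*

1. *For any parameters, all values $S(u,v)$ can be computed with $O(d^2\log n)$ products of $n\times n$ matrices, arranged in $O(\log n)$ rounds, and $O(d^3n^2\log n)$ further operations.*
2. *In randomized time $\tilde O(n^\omega)$, every link can be given a label of $O(\log n)$ bits such that equivalent links always receive equal labels and, with probability $1-O(n^{-2})$, all inequivalent links receive different labels.*

We call the task in part 2 *all-paths labeling*. In *first-path labeling*, two links must receive equal labels exactly when their first BFS paths have the same color sequence. Here BFS starts at the first endpoint and scans adjacency lists in a prescribed order.

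The *minimum witness product* [19] of Boolean matrices $P,Q$ gives, for each $(i,k)$, the least $j$ with $P_{ij}=Q_{jk}=1$, if there is one.

**Proposition 5.3.** *Boolean multiplication of $n\times n$ matrices reduces to all-paths labeling, and their minimum witness product reduces to first-path labeling. Both reductions use one graph with $O(n)$ nodes and $\tilde O(n^2)$ extra time.*

Improving the exponent in Theorem 5.2 would therefore improve Boolean matrix multiplication. For minimum witnesses, the best bound we know of in the literature is $O(n^{2.49987})$ [20]. With present algorithms, labeling links by all their shortest paths is asymptotically faster than labeling them by the first one.

## 6 Conclusion

The sequence model of SP4LP can be shared across all paths and all links with no loss of expressive power. The dimension this requires is $(1+o(1))\log_2 n$ in terms of the graph, and $(1+o(1))\log_\gamma w$ in terms of the width of the links. Up to logarithmic factors, the resulting model costs one matrix product.

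**Limitations.** The results concern separation in exact arithmetic. We prove nothing about margins or training, and we report no experiments. The model matches the distinguishing power of every sequence model, but does not evaluate a given Transformer or LSTM. The dimension lower bounds apply to multilinear instances. The speedup concerns dense graphs in which all queries use the same edge set. Finally, the comparison with the first BFS path is a reduction and not an unconditional lower bound.

**Future work.** Our segments are merged along a fixed dyadic pattern. Merging at arbitrary points would call for an associative encoder, such as a product of small matrices. This leads to the question of how small a branching program for a matrix identity can be [10], which Theorem 4.4 does not settle.

## Appendix A: Proofs

### Proof of Theorem 4.4

Identify a tensor in $U^{\otimes k}$ with a $k$-linear form $f$ on $V=U^*$. The entries of $E^{\otimes k}f$ are the values of $f$ on tuples of rows of $E$. Thus $f$ is $d$-null exactly when it vanishes on every tuple spanning a space of dimension at most $d$. Every form is $0$-null.

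**Lemma A.1** (Flanders [16]). *Let $A(x)$ be a matrix depending linearly on $x\in V$, and let $z$ maximize its rank. Then $A(x)\ker A(z)\subseteq\operatorname{im}A(z)$ for all $x$.*

*Proof.* Suppose that $A(z)y=0$ and $A(x)y\notin\operatorname{im}A(z)$. Choose $y_1,\dots,y_r$ whose images under $A(z)$ form a basis of $\operatorname{im}A(z)$. The vectors
$$A(z+\varepsilon x)y_1,\ \dots,\ A(z+\varepsilon x)y_r,\ A(x)y$$
are independent at $\varepsilon=0$, hence for all but finitely many $\varepsilon$. For $\varepsilon\ne0$, the last vector equals $\varepsilon^{-1}A(z+\varepsilon x)y$. Since the field is infinite, some $A(z+\varepsilon x)$ has rank greater than $r$, a contradiction. ∎

**Lemma A.2.** *Let $f$ be a nonzero $d$-null form of order $k$, with $d\ge1$. There are a nonzero $(d-1)$-null form $g$ of some order $q\ge1$ and positions $1\le t_1<\dots<t_q\le k$ such that, for $i=1,\dots,q$,*
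$$r_{t_i-1}(f)\ge r_{i-1}(g)+r_i(g),\qquad r_{t_i}(f)\ge r_i(g).\tag{2}$$

*Proof.* Let $W_t$ be the span of the forms $f(x_1,\dots,x_t,\cdot,\dots,\cdot)$, so that $\dim W_t=r_t(f)$. Let $A_t(x):W_{t-1}\to W_t$ insert $x$ into the first open argument. Choose one $z\in V$ that maximizes the rank of $A_t(z)$ for every $t$. This is possible because it only requires finitely many nonzero polynomials not to vanish at $z$.

Starting from $R_0=W_0$, define subspaces $R_t\subseteq W_t$ as follows.

- If $A_t(z)R_{t-1}\ne0$, call $t$ *fixed* and set $R_t=A_t(z)R_{t-1}$.
- Otherwise, call $t$ *free* and set $R_t=\sum_{x\in V}A_t(x)R_{t-1}$.

A nonzero form stays nonzero for some value of its first argument, so every $R_t$ is nonzero.

Let $t_1<\dots<t_q$ be the free positions, and obtain $g$ from $f$ by putting $z$ in all fixed positions. The values of $g$ span $R_k$, so $g\ne0$. We have $q\ge1$ because $f(z,\dots,z)=0$. Adjoining $z$ to a tuple raises the dimension of its span by at most one, so $g$ is $(d-1)$-null.

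Suppose that exactly $i$ free positions are at most $t$. Putting $z$ in the fixed positions after $t$ maps $R_t$ onto the span of the forms $g(x_1,\dots,x_i,\cdot,\dots,\cdot)$. Hence $r_i(g)\le\dim R_t$.

Now take $t=t_i$. By definition $R_{t-1}\subseteq\ker A_t(z)$, and Lemma A.1 then gives $R_t\subseteq\operatorname{im}A_t(z)$. Therefore
$$r_{i-1}(g)+r_i(g)\le\dim\ker A_t(z)+\operatorname{rank}A_t(z)=r_{t-1}(f).$$
Also $r_i(g)\le\dim R_t\le r_t(f)$. ∎

We now prove the four assertions of the theorem.

**Lower bound on size.** We use induction on $d$. For $d=0$, the size is at least $r_0+r_k=2$. For $d\ge1$, take $g$ from Lemma A.2. The indices $t_i-1$ are distinct. Their ranks are at least $2$ by (2), so none of them is $0$ or $k$. Thus
$$\operatorname{size}(f)\ge2+\sum_{i=1}^q\big(r_{i-1}(g)+r_i(g)\big)=2\operatorname{size}(g)\ge2^{d+1}.$$

**Lower bound on width.** We show by induction that every nonzero $d$-null form has a position $t$ with
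$$r_{t-1}\ge F_{d+2},\qquad r_t\ge F_{d+1}.$$
This is clear for $d=0$. For $d\ge1$, take $g$ from Lemma A.2. Reversing its arguments preserves nullity and reverses its sequence of ranks. The induction hypothesis for the reversed form therefore gives an $i$ with $r_{i-1}(g)\ge F_d$ and $r_i(g)\ge F_{d+1}$. By (2), the position $t_i$ works for $f$.

**The size bound is attained.** The determinant on $K^{d+1}$ is $d$-null and has $r_t=\binom{d+1}{t}$.

**The width bound is attained.** We iterate Chiò's condensation step. For $x\in K^{d+1}$, write $x=(x^0,x')$ with $x'\in K^d$, and put
$$\beta(x,y)=x^0y'-y^0x'.$$
Let $f_0(x)=x$ on $K$, and define a form of order $2^d$ on $K^{d+1}$ by
$$f_d(x_1,y_1,x_2,y_2,\dots)=f_{d-1}\big(\beta(x_1,y_1),\beta(x_2,y_2),\dots\big).$$
It is nonzero because $\beta$ is surjective.

Suppose that all arguments lie in a subspace $L$ of dimension at most $d$. If the coordinate $x^0$ vanishes on $L$, then every $\beta$ is zero. Otherwise the vectors $(0,\beta(x,y))=x^0y-y^0x$ lie in $L\cap\{x^0=0\}$, which has dimension at most $d-1$. By induction, $f_d$ is $d$-null.

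Next we write $f_d$ as a product of matrices, one for each argument and linear in it. Given such a product for $f_{d-1}$, split each factor as
$$A(\beta(x,y))=\begin{pmatrix}A(y')&-y^0I\end{pmatrix}\begin{pmatrix}x^0I\\A(x')\end{pmatrix}.\tag{3}$$
This inserts the dimension $p+p'$ between consecutive dimensions $p,p'$, as in Stern's diatomic array. We start from $(1,1)$. By induction, after $d$ steps the smaller of any two consecutive dimensions is at most $F_{d+1}$ and the larger is at most $F_{d+2}$. Each $r_t(f_d)$ is at most the corresponding dimension, so the width is at most $F_{d+2}$. ∎

### Proof of Theorem 4.2

Call a nonzero tensor *small* if its size is less than $2^{d+1}$ or its width is less than $F_{d+2}$. By Theorem 4.4, a small tensor is not $d$-null.

Let $D$ be a linear combination of color sequences of length $k+1$, where $1\le k<n$. Write $\Phi_D$ for the same combination of the values (1). It is a homogeneous polynomial of degree $2k+2$ in the parameters: the embeddings contribute $k+1$, the form $a$ contributes $1$, and the maps $B_j,b_j$ together contribute $k$.

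**Lemma A.3.** *Over an infinite field, if $D$ is small, then $\Phi_D\ne0$.*

*Proof.* The following operations increase neither size nor width:

- applying a linear map to every factor;
- contracting the first or last factor with a linear form;
- grouping adjacent factors into one.

We choose the parameters in turn, keeping the tensor nonzero and hence small. First choose $e$ with $e^{\otimes(k+1)}D\ne0$. Then choose $a$ so that contracting the first factor leaves a nonzero tensor of order $k$ over $K^d$.

At stage $j=0,1,\dots$, the current tensor has order $q=\lfloor k/2^j\rfloor$. If $q$ is odd, choose $b_j$ so that contracting the last factor gives a nonzero result, and stop if this result is a scalar. Group the remaining factors in consecutive pairs. This gives a small tensor over $K^d\otimes K^d$. Some linear map $B_j:K^d\otimes K^d\to K^d$, applied to all its factors, therefore leaves it nonzero.

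Each parameter is chosen only once, and the final nonzero scalar is the value of $\Phi_D$. ∎

Take two inequivalent links $(u,v)$ and $(u',v')$. If their endpoint colors differ, almost every $e$ separates them. Otherwise put $k=\delta(u,v)$, and let $D$ be the part of $T\{u,v\}-T\{u',v'\}$ of order $k+1$. Then $D\ne0$, whether or not the two distances agree. Moreover, $\Phi_D$ is the homogeneous part of degree $2k+2$ of $S(u,v)-S(u',v')$.

For $1\le t\le k$, group the shortest paths from $u$ to $v$ by their node in layer $t-1$. Within a group, any prefix can be combined with any suffix, so the group contributes a matrix of rank at most one. Thus $r_t(T(u,v))$ is at most the size of that layer, over any field.

The layers are disjoint, and $D$ is a signed sum of at most four such tensors. Hence
$$\operatorname{size}(D)\le2+4(n-1)<4n,\tag{4}$$
and $\operatorname{width}(D)\le4w$ if both links have width at most $w$.

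Under either hypothesis of the theorem, $D$ is small. By Lemma A.3, $S(u,v)-S(u',v')$ is a nonzero polynomial, so its zero set has measure zero. There are finitely many pairs of links. ∎

### Proof of Theorem 5.1

**Part 1.** Let $\Gamma$ be the group of order $2^{\ell+1}$ consisting of the signed products of symbols $g_1,\dots,g_\ell$, where $g_i^2=1$ and $g_ig_j=-g_jg_i$ for $i\ne j$. Its Cayley graph, with edges $\{g,gg_i\}$, is the double cover of the hypercube from [21].

Subdivide each edge $\{g,gg_i\}$ by a node with feature $i$, and give the group elements feature $0$. The resulting graph has $2^{\ell+1}+\ell2^\ell$ nodes. Left multiplication acts by feature-preserving automorphisms and is transitive on each feature class. The colors are therefore exactly the features.

Put $\pi=g_1\cdots g_\ell$, and consider the links $(1,\pi)$ and $(1,-\pi)$. A walk from $1$ to $\pm\pi$ uses every generator an odd number of times, and
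$$g_{\sigma(1)}\cdots g_{\sigma(\ell)}=\operatorname{sgn}(\sigma)\,\pi.$$
So the shortest paths have color sequences $0,\sigma(1),0,\dots,\sigma(\ell),0$, with $\sigma$ even for the first link and odd for the second. Reversal preserves parity because $4\mid\ell$. The two links are thus inequivalent.

In a multilinear instance, their endpoint embeddings agree, and their path sums differ by
$$2\sum_\sigma\operatorname{sgn}(\sigma)\,\phi\big(e(0),e(\sigma(1)),e(0),\dots,e(\sigma(\ell)),e(0)\big).$$
This is an alternating multilinear function of $e(1),\dots,e(\ell)$. It vanishes in dimension less than $\ell$.

**Part 2.** Let $k=2^d$, and write $f_d=A_k(x_k)\cdots A_1(x_1)$ using (3). For $p\in\{0,\dots,d\}$, let $A_{t,p}$ be the value of $A_t$ at the $p$-th basis vector. By induction on (3), $A_{t,p}$ has entries in $\{0,\pm1\}$, with at most one nonzero entry in each row and column. In particular, all coefficients of $f_d$ lie in $\{0,\pm1\}$. Both signs occur, because $f_d$ is nonzero and vanishes when every argument is the all-ones vector.

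Build a graph in four steps.

1. Create nodes $(t,i,\varepsilon)$, where $0\le t\le k$, the index $i$ is a coordinate of the space reached after $t$ matrices, and $\varepsilon=\pm1$. Whenever $(A_{t,p})_{i'i}=\eta\ne0$, join $(t-1,i,\varepsilon)$ to $(t,i',\eta\varepsilon)$ by an edge labeled $p$.
2. Add a node $u$ at level $t=-1$, and join it to $(0,1,+1)$ by an edge with a new label $*$. Each node now meets at most two edges of each label.
3. Take two copies of this graph. Join each node to its twin by enough labeled parallel edges that it meets exactly two edges of each label.
4. Subdivide every edge by a node whose feature is the label, give all other nodes a blank feature, and keep the component of $u$.

Each blank node has two neighbors of each label, and each labeled node has two blank neighbors. The colors are again exactly the features.

Take $u$ and $v^\pm=(k,1,\pm1)$ in the first copy. Before subdivision, edges within a copy change $t$ by one, and edges between twins preserve $t$. The shortest paths from $u$ to $v^\pm$ therefore stay in the first copy and increase $t$ at every step. Ignoring blanks, they spell $*$ followed by a word whose coefficient in $f_d$ is $\pm1$, respectively, and each such word occurs once. Reversed paths have $*$ at the other end, so $(u,v^+)$ and $(u,v^-)$ are inequivalent. Each of their layers has at most $2(d+1)F_{d+2}$ nodes.

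Fix a multilinear instance of dimension $d$, and let $E$ be the matrix with columns $e(0),\dots,e(d)$. In each direction, the difference between the two path sums is a linear function of $E^{\otimes k}f_d$. This tensor is zero because $f_d$ is $d$-null. The endpoint embeddings also agree, so the links receive the same representation. ∎

### Proof of Theorem 5.2

**Part 1.** Compute all distances by Seidel's algorithm [8]. We then make two passes over the scales $j$.

*Upward pass.* If $\delta(u,v)=2^j$, let $C_j(u,v)\in K^d$ be the sum of $\tau_j(h_{u_1},\dots,h_{u_{2^j}})$ over the shortest paths from $u$ to $v$. Otherwise let $C_j(u,v)=0$. Thus $C_0(u,v)=h_v$ on edges.

A shortest path of length $2^{j+1}$ splits uniquely at its midpoint. By bilinearity,
$$C_{j+1}(u,v)=\sum_xB_j\big(C_j(u,x),C_j(x,v)\big)\qquad\text{if }\delta(u,v)=2^{j+1}.$$
All sums $\sum_xC_j(u,x)\otimes C_j(x,v)$ are obtained from $d^2$ independent matrix products. Applying $B_j$ then costs $O(d^3)$ per pair.

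*Downward pass.* Let $Z(u,v)$ be the sum, over shortest paths from $u$ to $v$, of the expression (1) without its factor $a(h_0)$. Set $Z(u,u)=1$. If $\delta(u,v)=q2^j$ with $q$ odd, the last block has length $2^j$, so
$$Z(u,v)=\sum_{x:\ \delta(u,x)=(q-1)2^j}Z(u,x)\,b_j\big(C_j(x,v)\big).\tag{5}$$

Process $j=J,\dots,0$. At the start of step $j$, the value $Z$ is known at all distances divisible by $2^{j+1}$. For $s\in\{0,1\}$, let $Z_s$ keep the entries $Z(u,x)$ with
$$\delta(u,x)\equiv s2^{j+1}\pmod{2^{j+2}},$$
and be zero elsewhere.

If $C_j(x,v)\ne0$, then $\delta(x,v)=2^j$. Since $G$ is undirected, $\delta(u,x)$ lies between $(q-1)2^j$ and $(q+1)2^j$. In this range, its residue modulo $2^{j+2}$ determines it. Hence (5) is the $(u,v)$ entry of the matrix product $Z_s\cdot b_j(C_j)$, where $s\equiv(q-1)/2\pmod 2$. Each step therefore takes two matrix products.

Finally, $S(u,v)=a(h_u)Z(u,v)+a(h_v)Z(v,u)$.

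**Part 2.** Set $d=\lceil\log_2 n\rceil+1$ and $N=n^8$. Choose a uniformly random prime $p\in[N,2N]$, and then independent uniform parameters in $\mathbb F_p$. Label $(u,v)$ by $(c(u),c(v),S(u,v))$. By part 1 this takes time $\tilde O(n^\omega)$, and equivalent links receive equal labels.

Consider two inequivalent links with the same endpoint colors, and let $D\ne0$ be the integer tensor from the proof of Theorem 4.2. A shortest path from a given node is determined by its node set, so the entries of $D$ have absolute value at most $2^{n+1}$. A nonzero entry thus has at most $n+1$ prime divisors. There are $\Omega(N/\log N)$ primes in $[N,2N]$, so $D$ vanishes modulo $p$ with probability $O(n\log n/N)$.

Otherwise, $D$ is small over the algebraic closure of $\mathbb F_p$, by (4). Lemma A.3 shows that the difference of the two scores is a nonzero polynomial over $\mathbb F_p$. Its degree is at most $2n$, so by the Schwartz–Zippel lemma it vanishes with probability at most $2n/N$. A union bound over fewer than $n^4$ pairs of links gives failure probability $O(n^{-3}\log n)$. ∎

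### Proof of Proposition 5.3

Let $P,Q$ be Boolean $n\times n$ matrices. Append a zero row to $P$. Then append a column of ones to $P$ and a row of ones to $Q$, so that $n+1$ is a witness for every pair.

For each $s\in\mathbb Z_3$, create a node $x_{i,s}$ for each row $i$ of $P$, a node $y_{j,s}$ for each $1\le j\le n+1$, and a node $z_{k,s}$ for each column $k$ of $Q$. Their features are $X$, $j$ and $Z$, respectively. Add the edges
$$x_{i,s}\sim y_{j,\;s+1-P_{ij}},\qquad z_{k,s}\sim y_{j,\;s+2-2Q_{jk}},$$
and order the adjacency lists of the $x$- and $z$-nodes by $j$.

Every $x$- or $z$-node has exactly one neighbor of each feature $j$. Every $y$-node has $n+1$ neighbors of feature $X$ and $n$ of feature $Z$. The colors are therefore the features.

The graph is connected. The node $y_{n+1,s}$ joins all $x$- and $z$-nodes with second index $s$. The nodes $y_{1,s}$ join these three groups to one another, through the appended row of $P$ and the first column of $Q$. Every other $y$-node has a neighbor in one of the groups.

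The common neighbors of $x_{i,0}$ and $z_{k,0}$ are exactly the nodes $y_{j,0}$ with $P_{ij}=Q_{jk}=1$. The shortest paths of this link thus have color sequences $(X,j,Z)$, one for each witness $j$.

- Under all-paths labeling, entry $(i,k)$ of the original Boolean product is zero exactly when $(x_{i,0},z_{k,0})$ has the same label as $(x_{n+1,0},z_{k,0})$.
- Under first-path labeling, two of these links have the same label exactly when their least witnesses agree. At most $n+1$ labels occur among them, and each is decoded by scanning one representative in time $O(n)$.

Building the graph and grouping the labels take time $\tilde O(n^2)$. ∎
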